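# Pairwise GFEVD Networks under Parameter Drift: The Minimax Rate for Edge Costs and Spanning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Liu and Rojas (2026) bound the error of a rolling-window estimate of a pairwise Generalized Forecast Error Variance Decomposition (GFEVD) network. For $N$ stocks whose parameters move by at most $L$ per date, no window makes their bound smaller in order than $(L\log N)^{1/3}$. We find the best attainable accuracy when the edge costs themselves move by at most $L_D\le L$. With $t$ observations, $\ell=\log N$ and a forecast horizon of at least two, the minimax error has the order of
$$
\sqrt{\ell/t}+(L_D\ell)^{1/3}+(L\ell/t)^{1/5}+(LL_D\ell)^{1/6}+L\log(e/L),
$$
capped at one. This holds on a class of short-memory processes with four moments that contains their model and allows the pairwise autoregressions to be misspecified. Rolling least squares cannot improve on $(L\ell)^{1/3}$ in this class, even when every cost is constant. The same rate is the order of the replacement margin needed to recover the Minimum Spanning Tree (MST), or only to select its highest-degree stock.

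**Keywords:** Variance Decomposition Networks; Minimax Rate; Nonsmooth Functional; Parameter Drift; Minimum Spanning Tree.

**JEL Classification:** C14, C32, C58.

## 1. Introduction

A dependency network assigns a cost to each pair of stocks, and its minimum spanning tree gives a sparse picture of the market (Mantegna, 1999). Lin, Liu and Rojas (2026), henceforth LLR, obtain the costs from bivariate vector autoregressions (VARs). Each pair has two directional GFEVD shares, and its cost is one minus the larger share. The stocks of highest degree in the tree form the portfolio.

The costs must be estimated from data whose distribution changes. The main statistical result of LLR, their Proposition 5, treats least squares on the last $n$ observations. For $M=\binom N2$ pairs, it bounds the largest cost error by a multiple of
$$
\sqrt{\log(24M/\alpha)/n}+(L_B+L_\Sigma)(n-1), \tag{1.1}
$$
plus a higher-order term. Here $L_B$ and $L_\Sigma$ bound the daily change in the VAR coefficients and innovation covariances. The result assumes bounded data and an exact VAR(1) for every pair. It holds with probability at least $1-\alpha-\eta$, where $\eta$ is an assumed bound on the probability that some sample Gram matrix is ill conditioned.

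Bound (1.1) charges for every movement of the parameters, although many movements leave the cost unchanged. The cost does not depend on the intercepts or the units of the returns. It also does not record which stock leads the other.

Our first aim is to separate movement of the parameters from movement of the network. We construct an estimator for which the drift term of order $Ln$ in (1.1) becomes the actual change in the cost over the window, plus $(L\log N/n)^{1/5}+L\log(e/L)$. These two terms do not grow with $n$. The new bound never exceeds a constant multiple of (1.1). It needs no boundedness, Gram matrix condition or correct specification.

Our second aim is optimality. We prove a matching lower bound, including all logarithmic factors, and show that rolling least squares does not attain it. The table compares the errors at the best window for fixed $N$.

| | $L=L_D=t^{-1}$ | $L=t^{-1/2},\ L_D=t^{-1}$ | $L=t^{-1/2},\ L_D=0$ |
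|---|---|---|---|
| Bound (1.1) | $t^{-1/3}$ | $t^{-1/6}$ | $t^{-1/6}$ |
| Minimax rate | $t^{-1/3}$ | $t^{-1/4}$ | $t^{-3/10}$ |

Thus the LLR rate is optimal when costs move as fast as parameters, and it can be improved polynomially when they move more slowly.

Our third aim is to carry the result to stock selection. A replacement margin above a multiple of the minimax rate allows exact recovery of the tree. At a smaller multiple, no rule reliably includes even the most connected stock.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2. Related Literature

### 2.1 Time-Varying Dependence Networks

The GFEVD is due to Pesaran and Shin (1998), and its use for connectedness follows Diebold and Yilmaz (2012). Dahlhaus and Giraitis (1998) studied window choice for locally stationary series. Chen, Xu and Wu (2013) analyzed kernel estimates of large time-varying covariance matrices. Like LLR, these last two papers average the data over a window, so the drift of the underlying moments limits its length.

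Bai and Wu (2023) construct simultaneous bands for time-varying correlation networks and remove trends in the mean by differencing. Xu, Guerrier, Li and Ke (2026) obtain max-norm bounds for time-averaged autocovariances under four moments and a constant mean. In our problem all first and second moments may move, and the target is a nonsmooth function of their current values.

### 2.2 Estimation of Functionals

Bias reduction by Taylor expansion around a pilot estimate is an established method; see Robins, Li, Tchetgen and van der Vaart (2008) and Koltchinskii and Li (2023). The closest time-series work is Mies (2023), who uses a first-order correction around a lagged pilot to estimate integrals of smooth functions of local moments. Wang, Brown, Cai and Levine (2008) showed that a rough mean has only a second-order effect on variance estimation. Our first estimation step applies these ideas.

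They do not settle the problem, because the cost contains a maximum. Averaging a maximum over time is like estimating an $L_1$ norm. For that task Lepski, Nemirovski and Spokoiny (1999) showed that the nonparametric rate can be improved only by logarithms. They obtain polynomially faster rates for even norms by estimating a power and taking a root. We use the fact that a slowly moving maximum is nearly a root of one time-averaged quadratic, however often the leading direction switches. The resulting exponent $1/5$ is that of Lipschitz signal detection, and our lower bound uses the second-moment method of that theory (Ingster and Suslina, 2003).

We also use medians of block estimates (Nemirovski and Yudin, 1983), mixingale decompositions (McLeish, 1975) and the window selection method of Lepski (1990).

## 3. Theoretical Framework

### 3.1 Pairwise Moments and Edge Costs

Returns $r_{i,s}$ are observed for $0\le s\le t$. For a pair $p=(i,j)$, put
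$$
\mathbf x_s=(r_{i,s},r_{j,s})^\top,\qquad \mathbf z_{s-1}=(1,\mathbf x_{s-1}^\top)^\top,\qquad
Y_s=\begin{pmatrix}\mathbf z_{s-1}\\ \mathbf x_s\end{pmatrix}\begin{pmatrix}\mathbf z_{s-1}\\ \mathbf x_s\end{pmatrix}^{\!\top}.
$$
A positive-definite $5\times5$ matrix $G$, partitioned in the same way, determines VAR parameters by linear projection:
$$
(\mu,A)=G_{xz}G_{zz}^{-1},\qquad \Sigma=G_{xx}-G_{xz}G_{zz}^{-1}G_{zx}.
$$
For a fixed horizon $H$, let $\Psi_{ab}=\sigma_{bb}^{-1}\sum_{h=0}^{H-1}(\mathbf e_a^\top A^h\Sigma\mathbf e_b)^2$. The normalized directional shares are
$$
F_1(G)=\frac{\Psi_{12}}{\Psi_{11}+\Psi_{12}},\qquad F_2(G)=\frac{\Psi_{21}}{\Psi_{21}+\Psi_{22}}.
$$
Since $\Psi_{aa}\ge\sigma_{aa}>0$, both functions are smooth. Their derivatives of each order are bounded on the compact convex set $\mathcal C=\{G:K^{-1}I\preceq G\preceq KI\}$. Rolling least squares evaluates them at the window average of $Y_s$.

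Fix $K\ge1$ and $\varrho\in(0,1)$, and let $\|\cdot\|$ be the Frobenius norm. For $L\in[0,1]$, a model in $\mathcal P(L)$ consists of a law for the returns and, for each pair, a filtration $(\mathcal F_s)$ to which $\mathbf x_s$ is adapted, an adapted process $V_s\ge1$, and deterministic matrices $G_s\in\mathcal C$. For all $s,h\ge0$ for which the terms are defined, we require
$$
\mathbb EV_s\le K,\qquad \mathbb E[V_{s+h}\mid\mathcal F_s]\le K(1+\varrho^hV_s), \tag{3.1}
$$
$$
\|\mathbb E[Y_{s+h}\mid\mathcal F_s]-G_{s+h}\|\le K\varrho^hV_s^{1/2}, \tag{3.2}
$$
$$
\|G_s-G_{s-1}\|\le L. \tag{3.3}
$$
These conditions express finite fourth moments, short memory and bounded drift. Define
$$
\omega_{a,s}=F_a(G_s),\qquad d_{p,s}=1-\max\{\omega_{1,s},\omega_{2,s}\},\qquad
\Omega_p(n)=\max_{0\le h<n}|d_{p,t-h}-d_{p,t}|.
$$
The target is $\mathbf D_t=(d_{p,t})$. The subclass $\mathcal P(L,L_D)$ adds the condition $|d_{p,s}-d_{p,s-1}|\le L_D$.

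We write $\lambda=L\log(e/L)$, with $\lambda=0$ if $L=0$, so that $L\le\lambda\le1$. Outside Proposition 1, the positive constants $c,C,C_0$ depend only on $K,\varrho,H$.

**Proposition 1 (Scope of the model).** Consider VAR(1) models with deterministic parameters and uniformly bounded intercepts. Let the innovations be martingale differences with deterministic conditional covariances. Suppose that their coordinates have uniformly bounded conditional fourth moments, and that the initial returns have uniformly bounded fourth moments. Assume one of the following.

(a) Every pair follows such a model, relative to a filtration that may depend on the pair. The parameters $(A,\Sigma)$ lie in a fixed compact subset of the stable, positive-definite region. The daily changes in $(\mu,A)$ and $\Sigma$ are at most $L_B$ and $L_\Sigma$. Put $L'=L_B+L_\Sigma$.

(b) The full return vector follows such a model. The absolute row sums of $A_s$ are at most a fixed $a<1$, and the $2\times2$ principal submatrices of $\Sigma_s$ are uniformly positive definite. Daily changes are at most $L'$, entrywise for $\mu_s,\Sigma_s$ and in row-sum norm for $A_s$.

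Then there are $K,\varrho,C$, independent of $N$ and $t$, such that the model lies in $\mathcal P(CL')$ whenever $L'\le1/C$. In case (a), $\mathbf D_t$ is the population cost matrix of LLR.

Case (a) contains the LLR hypotheses. The restriction on $L'$ loses nothing, since otherwise (1.1) is bounded below by a constant. In case (b), the pairs need not follow VARs.

### 3.2 Construction of the Estimator

The larger share is the larger root of $\omega\mapsto(\omega-\omega_{1,s})(\omega-\omega_{2,s})$. We estimate the time average of this quadratic and then take its larger root.

Given a window $n\le t$ and an integer $J\ge1$, let $q=\lfloor\min\{n/J,L^{-4}\}\rfloor$. If $q$ is below a constant $q_0$ specified in Appendix A.2, set $\widetilde d_p(n)=1$. Otherwise divide the last $Jq$ dates into $J$ consecutive segments of length $q$, and put
$$
\delta=q^{-1/2}+(L/q)^{1/5}+\lambda,\quad
m=\Big\lceil\frac{2\log q}{\log(1/\varrho)}\Big\rceil,\quad
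b=\big\lceil(q^{-1}+\lambda^2)^{-1/3}\big\rceil,\quad
w=\Big\lceil\frac1{8q\delta^4}\Big\rceil.
$$
Relabel the dates of a segment as $1,\dots,q$.

*Step 1: nearly unbiased shares.* For $13(b+m)\le s\le q-5m$ and $l=1,\dots,13$, put $s_l=s-l(b+m)$ and average $Y_u$ over $s_l+m<u\le s_l+m+b$. The pilot $\widehat G_s$ is the Frobenius projection onto $\mathcal C$ of the entrywise median of these 13 averages. For $a=1,2$, define
$$
P_a(G;X_1,\dots,X_5)=\sum_{k=0}^5\frac{(5-k)!}{5!}\sum_{1\le j_1<\dots<j_k\le5}\nabla^kF_a(G)[X_{j_1}-G,\dots,X_{j_k}-G],
$$
$$
Z_{a,s}=P_a(\widehat G_s;Y_{s+m},Y_{s+2m},\dots,Y_{s+5m}).
$$

*Step 2: the quadratic.* Let $\operatorname{av}$ denote the average over $s\in\mathcal S=\{13(b+m)+5m+w,\dots,q-5m\}$. Put
$$
\overline Z_{1,s}=\frac1w\sum_{h=0}^{w-1}Z_{1,s-5m-h},\qquad
\widehat Q(\omega)=\operatorname{av}\big[(\omega-\overline Z_{1,s})(\omega-Z_{2,s})\big].
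$$
The segment estimate $\widehat\omega$ is the larger root of $\widehat Q$, or its minimizer if there is no real root.

*Step 3: aggregation.* The estimate $\widetilde d_p(n)$ is one minus a median of the $J$ segment estimates.

### 3.3 Estimation Error and Window Choice

Write
$$
\delta_n=\sqrt{J/n}+(LJ/n)^{1/5}+\lambda .
$$

**Proposition 2 (Network estimation error).** There is a constant $C_0$ such that the following statements hold for every model in $\mathcal P(L)$ and every $\alpha\in(0,1)$.

(i) Let $n\le t$ and $J\ge\log(2M/\alpha)$. With probability at least $1-\alpha$, every pair satisfies
$$
|\widetilde d_p(n)-d_{p,t}|\le C_0\{\delta_n+\Omega_p(n)\}. \tag{3.4}
$$

(ii) Let $J\ge\log\{2M(1+\log_2t)/\alpha\}$. Let $\widehat n_p$ be the largest power of two $n\le t$ such that $|\widetilde d_p(n)-\widetilde d_p(n')|\le4C_0\delta_{n'}$ for all powers of two $n'\le n$. With probability at least $1-\alpha$, every pair satisfies
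$$
|\widetilde d_p(\widehat n_p)-d_{p,t}|\le9C_0\min_{1\le n\le t}\{\delta_n+\Omega_p(n)\}.
$$

To compare (3.4) with (1.1), note that $\Omega_p(n)\le CL(n-1)$ and
$$
(LJ/n)^{1/5}\le(Ln)^{1/5}(J/n)^{2/5},\qquad \lambda\le CL^{1/3}=C(Ln)^{1/3}(n^{-1/2})^{2/3}.
$$
By the weighted arithmetic-geometric mean inequality, the right side of (3.4) is at most $C\{\sqrt{J/n}+L(n-1)\}$. Part (ii) also lets each edge use its own window without knowledge of how its cost moves.

### 3.4 Minimax Rate and MST Recovery

Let $\ell=\log N$ and
$$
\psi=\min\Big\{1,\ \sqrt{\ell/t}+(L_D\ell)^{1/3}+(L\ell/t)^{1/5}+(LL_D\ell)^{1/6}+\lambda\Big\}.
$$
Suppose that $\mathbf D_t$ has a unique MST. Its replacement margin $\gamma_t$ is the least amount by which the cost of a non-tree edge exceeds the largest cost on the tree path joining its endpoints. A perturbation with max norm below $\gamma_t/2$ leaves the MST unchanged (LLR, Proposition 3; see also Tarjan, 1982).

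**Proposition 3 (Minimax rate).** Let $0\le L_D\le L\le1$.

(i) There is an estimator $\widetilde{\mathbf D}$ such that $\|\widetilde{\mathbf D}-\mathbf D_t\|_{\max}\le C\psi$ with probability at least $1-1/N$, for every model in $\mathcal P(L,L_D)$. On this event, $\gamma_t>2C\psi$ implies recovery of the MST and, under a common tie-breaking rule, of every top-$k$ stock set.

For the remaining parts, let $H\ge2$, $K\ge34\varrho^{-2}$, $N\ge22$ and $N_0=\lfloor(N-1)/3\rfloor$.

(ii) For every rule that selects $k\le N_0^{3/4}/4$ stocks, there is a model in $\mathcal P(L,L_D)$ whose MST has margin $\gamma_t\ge c\psi$ and a unique stock of highest degree, and under which the rule omits that stock with probability at least $1/2$.

(iii) For every estimator of $\mathbf D_t$, some model in $\mathcal P(L,L_D)$ makes its max-norm error at least $c\psi$ with probability at least $1/2$.

For the 451 stocks studied by LLR, part (ii) covers all $k\le10$. The next result shows that the improvement requires a different estimator.

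**Proposition 4 (Rolling least squares).** Let $H\ge2$, $K\ge34\varrho^{-2}$ and $N\ge22$. For each $n\le t$, there is a model in $\mathcal P(L,0)$ under which, with probability at least $1/2$, rolling least squares with window $n$ has max-norm error at least
$$
c\min\{1,\sqrt{\ell/n}+Ln\}\ \ge\ c\min\{1,(L\ell)^{1/3}\}.
$$

### 3.5 The Role of the Symmetrization Rule

LLR also examine the mean cost $1-(\omega_{1,s}+\omega_{2,s})/2$ empirically. Let $\overline\Omega_p(n)$ be the analogue of $\Omega_p(n)$ for this cost.

**Proposition 5 (Mean symmetrization).** Replace $\widehat\omega$ in Step 2 by $\operatorname{av}(Z_{1,s}+Z_{2,s})/2$. Under the conditions of Proposition 2(i), with probability at least $1-\alpha$, every mean cost is estimated to within $C(\sqrt{J/n}+\lambda^2)+\overline\Omega_p(n)$.

The exponents $1/5$ and $1/6$ in $\psi$ therefore come from taking the stronger direction. The two costs coincide when $H=1$ or when there are no cross-lags (LLR, Section 3.2), and Proposition 5 then applies to $\mathbf D_t$.

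Cross-lags necessarily vanish in Proposition 1(a) if one filtration serves all pairs, $N\ge3$, and any three contemporaneous returns have a nonsingular covariance matrix. In that case $\mathbb E[r_{i,s}\mid\mathcal F_{s-1}]$ is affine both in $(r_{i,s-1},r_{j,s-1})$ and in $(r_{i,s-1},r_{j',s-1})$, which forces the coefficient of $r_{j,s-1}$ to be zero. This is a reason to work in the larger class $\mathcal P(L)$.

## 4. Discussion and Conclusion

The drift of a network and the drift of the parameters behind it limit estimation in different ways. Cost drift restricts the useful window. Parameter drift adds an error that falls with the window until it reaches order $L\log(e/L)$. Together they determine, up to constants, the accuracy of the edge costs and the margin needed for stock selection.

The results have limitations. The estimator needs $K$, $\varrho$ and an upper bound $L$, although it adapts to the cost drift. The constants have not been optimized, and no claim is made about performance at 250 observations or about portfolio returns. The first two terms of $\psi$ are shown to be necessary within the LLR model. The other three are shown to be necessary in $\mathcal P(L,L_D)$, using bounded processes with finite dependence range that are not exact VARs.

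## Appendix A. Proofs

### A.1 Proof of Proposition 1: Scope of the Model

Write either model as $\mathbf r_s=\mu_s+A_s\mathbf r_{s-1}+\mathbf u_s$, in dimension two or $N$. Extend the parameters to $s\le0$ by their values at date 1. Put $\Phi_{u,s}=A_u\cdots A_{s+1}$. In row-sum norm, for some $a\in(0,1)$,
$$
\|\Phi_{s+h,s}\|_\infty\le Ca^h. \tag{A.1}
$$
This is immediate in case (b). In case (a), compactness and Cauchy's formula for $A^h$ give an $h_0$ with $\|A^{h_0}\|_\infty\le1/4$ throughout the parameter set. For small $L'$, each product of $h_0$ consecutive matrices has norm at most $1/2$, which gives (A.1).

Consider the reference process $\mathbf r_s^\circ=\sum_{v\le s}\Phi_{s,v}(\mu_v+\mathbf u_v^\circ)$ with independent $\mathbf u_v^\circ\sim N(0,\Sigma_v)$. Let $G_s$ be the expectation of $Y_s$ for this process. By (A.1), $G_s$ is bounded. Its determinant equals $\det\operatorname{Var}(\mathbf x^\circ_{s-1})\det\operatorname{Var}(\mathbf x^\circ_s\mid\mathbf x^\circ_{s-1})$. Both variance matrices dominate an innovation covariance of the pair, so the determinant is bounded below. Hence $G_s\in\mathcal C$ for large $K$. In case (a), projection returns the parameters at date $s$.

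Replacing one factor at a time gives $\|\Phi_{s+1,s+1-h}-\Phi_{s,s-h}\|_\infty\le CL'ha^h$. The series for the means and covariances of $\mathbf r^\circ$ then yield (3.3) with $L=CL'$.

Let $\pi_{i,u|s}=\mathbb E[r_{i,u}\mid\mathcal F_s]-\mathbb Er^\circ_{i,u}$ and
$$
V_s=1+\sum_{i\in p}\ \sum_{u=\max(s-1,0)}^ta^{-2(u-s)}\pi_{i,u|s}^4 .
$$
For $u\ge s$, $\pi_{i,u|s}=\mathbf e_i^\top\Phi_{u,s}(\mathbf r_s-\mathbb E\mathbf r_s^\circ)$. By (A.1) and Minkowski's inequality, the returns have bounded fourth moments and $\mathbb E\pi_{i,u|s}^4\le Ca^{4(u-s)}$. Thus $\mathbb EV_s\le C$.

For $h\ge1$ and $u\ge s+h-1$,
$$
\pi_{i,u|s+h}=\pi_{i,u|s}+\sum_{v=s+1}^{\min(u,s+h)}\mathbf e_i^\top\Phi_{u,v}\mathbf u_v .
$$
Given $\mathcal F_s$, the sum has fourth moment at most $Ca^{4(u-s-h)}$. Therefore $\mathbb E[V_{s+h}\mid\mathcal F_s]\le C+8a^{2h}V_s$, which proves (3.1).

Finally, take $h\ge1$ and $u,u'\in\{s+h-1,s+h\}$. The conditional mean of $r_{i,u}$ differs from its reference value by $|\pi_{i,u|s}|\le Ca^{h/2}V_s^{1/4}$. The conditional covariance of $r_{i,u}$ and $r_{j,u'}$ differs from its reference value by
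$$
\Big|\sum_{v\le s}\mathbf e_i^\top\Phi_{u,v}\Sigma_v\Phi_{u',v}^\top\mathbf e_j\Big|\le Ca^{2h}.
$$
This gives (3.2) with $\varrho=\sqrt a$. For $h=0$, use $\|Y_s\|\le CV_s^{1/2}$. ∎

### A.2 Proof of Proposition 2: Network Estimation Error

Put $\alpha_0=(2e)^{-4}$ and $v_0=2K/\alpha_0$. Since $b\le q^{1/3}+1$ and $w\le q/8+1$, we can choose an integer $q_0\ge2$ such that $q\ge q_0$ implies
$$
|\mathcal S|\ge q/2,\qquad K\varrho^q\le\alpha_0/2,\qquad 2K(1+v_0)/q\le\alpha_0/2 .
$$
The definitions, together with $q\le L^{-4}$, give
$$
\varrho^mq^2\le1,\quad Lm\le C\lambda,\quad Lb\le2\lambda^{1/3},\quad Lw\le2\delta,\quad (qw)^{-1/2}\le3\delta^2. \tag{A.2}
$$

Fix a pair and a segment, with dates relabeled as in Section 3.2. In the next two lemmas, probabilities and the norms $\|\cdot\|_1,\|\cdot\|_2$ of random variables are conditional on $\mathcal F_0$, and we assume $V_0\le v_0$. Put $\xi_u=Y_u-G_u$ and $I_u=\mathbf 1\{V_u\le q^2\}$. Let $\mathcal E$ be the event that $I_u=1$ for all $0\le u\le q$. By (3.1) and Markov's inequality,
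$$
\mathbb P(\mathcal E^c)\le\alpha_0/2,\qquad I_u\,\mathbb E[V_{u+h}\mid\mathcal F_u]\le2K\quad(h\ge m). \tag{A.3}
$$

**Lemma 1.** On $\mathcal E$,
$$
Z_{a,s}=\frac15\sum_{j=1}^5\omega_{a,s+jm}+\zeta_{a,s}+\beta_{a,s},
$$
where $\|\beta_{a,s}\|_2\le C(q^{-1}+\lambda^2)$ and $\zeta_{a,s}$ is $\mathcal F_{s+5m}$-measurable. For any square-integrable $\mathcal F_s$-measurable weights $\phi_s$,
$$
\Big\|\sum_s\phi_s\zeta_{a,s}\Big\|_2^2\le C\sum_s\|\phi_s\|_2^2. \tag{A.4}
$$

*Proof.* We omit the index $a$.

*The pilot.* Let $\eta_l$ be $I_{s_l}$ times the norm of the average of $\xi_u$ over block $l$. For $u$ in this block, (3.2) and (A.3) give
$$
I_{s_l}\big|\mathbb E[\langle\xi_u,\xi_{u+h}\rangle\mid\mathcal F_{s_l}]\big|\le2K^3\varrho^h .
$$
Hence $\mathbb P(\eta_l>x\mid\mathcal F_{s_l})\le C/(bx^2)$. Block $l+1$ ends at date $s_l$. By successive conditioning, the median $\eta$ of $\eta_1,\dots,\eta_{13}$ satisfies $\mathbb P(\eta>x)\le\binom{13}{7}\{C/(bx^2)\}^7$. Integration gives $\|\eta^6\|_2\le Cb^{-3}$.

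On $\mathcal E$, at least seven block averages lie within $\eta+13L(b+m)$ of $G_s$. Each entry of their median obeys the same bound, and projection onto $\mathcal C$ does not increase the distance to $G_s$. By (A.2),
$$
\big\|\,\|\widehat G_s-G_s\|^6\,\mathbf 1_{\mathcal E}\big\|_2\le C(q^{-1}+\lambda^2). \tag{A.5}
$$

*The bias.* Let $X_j=G_{s+jm}$ and let $\overline X$ be their mean. The polynomial $P(\widehat G_s;\cdot)$ is symmetric in its five arguments, so its five partial gradients agree at $(\overline X,\dots,\overline X)$. Since $\sum_j(X_j-\overline X)=0$,
$$
P(\widehat G_s;X_1,\dots,X_5)=P(\widehat G_s;\overline X,\dots,\overline X)+O(L^2m^2).
$$
The first term on the right is the fifth-order Taylor polynomial of $F$. It equals $F(\overline X)+O(\|\overline X-\widehat G_s\|^6)$. Also $F(\overline X)=\frac15\sum_jF(X_j)+O(L^2m^2)$. Define
$$
\beta_s=\Big\{P(\widehat G_s;X_1,\dots,X_5)-\frac15\sum_jF(X_j)\Big\}\mathbf 1_{\mathcal E}.
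$$
The bound on $\beta_s$ follows from (A.2) and (A.5).

*The noise.* The polynomial $P$ is affine in each $X_j$. Replacing $X_j$ by $Y_{s+jm}$ in the order $j=1,\dots,5$ gives
$$
Z_s-P(\widehat G_s;X_1,\dots,X_5)=\sum_{j=1}^5\langle W^0_{s,j},\xi_{s+jm}\rangle .
$$
Here $W^0_{s,j}$ is $\mathcal F_{s+(j-1)m}$-measurable. Since $\|Y_u\|\le CV_u^{1/2}$, we have $\|W^0_{s,j}\|^2\le C\prod_{i=1}^{j-1}V_{s+im}$. Put
$$
W_{s,j}=W^0_{s,j}\prod_{i=0}^{j-1}I_{s+im},\qquad \zeta_s=\sum_{j=1}^5\langle W_{s,j},\xi_{s+jm}\rangle .
$$
The decomposition then holds on $\mathcal E$. Repeated use of (A.3) gives $\mathbb E[\|W_{s,j}\|^2\mid\mathcal F_s]\le C$.

Write
$$
\xi_u=\sum_{h=0}^{m-1}D_{u,h}+\mathbb E[\xi_u\mid\mathcal F_{u-m}],\qquad
D_{u,h}=\mathbb E[\xi_u\mid\mathcal F_{u-h}]-\mathbb E[\xi_u\mid\mathcal F_{u-h-1}].
$$
When $I_{u-m}=1$, we have $\|\mathbb E[\xi_u\mid\mathcal F_{u-m}]\|\le K/q$ and
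$$
\mathbb E[\|D_{u,h}\|^2\mid\mathcal F_{u-m}]\le K^3\varrho^{2h}(1+\varrho^{m-h}q^2)\le2K^3\varrho^h .
$$
For fixed $j$ and $h$, the variables $\phi_s\langle W_{s,j},D_{s+jm,h}\rangle$ are martingale differences in $s$. Their sum has squared norm at most $C\varrho^h\sum_s\|\phi_s\|_2^2$. The conditional-mean terms have total norm at most $Cq^{-1}\sum_s\|\phi_s\|_2\le C(\sum_s\|\phi_s\|_2^2)^{1/2}$. Summing the norms over $h$ and $j$ proves (A.4). ∎

**Lemma 2.** Let $\omega^*=1-d_{p,t}$ be the larger share at the formation date, and let $\tau=\delta+\Omega_p(n)$. Then $\mathbb P(|\widehat\omega-\omega^*|>C\tau)\le\alpha_0$.

*Proof.* By Lemma 1, on $\mathcal E$,
$$
\omega^*-\overline Z_{1,s}=g_{1,s}-\nu_s-\beta'_s,\qquad \omega^*-Z_{2,s}=g_{2,s}-\zeta_{2,s}-\beta_{2,s},
$$
where $\nu_s$ and $\beta'_s$ are the moving averages of $\zeta_1$ and $\beta_1$. The $g_{a,s}\in[-1,1]$ are deterministic. By (A.2) they lie within $C\delta$ of $\omega^*-\omega_{a,s}$. The variable $\nu_s$ is $\mathcal F_s$-measurable, and (A.4) gives $\|\nu_s\|_2\le Cw^{-1/2}$.

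Put $e_s=|\omega_{1,s}-\omega_{2,s}|/2$ and $\bar e=\operatorname{av}e_s$. At each date the larger share is within $\Omega_p(n)$ of $\omega^*$. Therefore
$$
|g_{a,s}|\le C(e_s+\tau),\quad |g_{1,s}g_{2,s}|\le C\tau(e_s+\tau),\quad \big|\tfrac12(g_{1,s}+g_{2,s})-e_s\big|\le C\tau. \tag{A.6}
$$

We next bound $\operatorname{av}e_s^2$. Let $e_{\max}=\max_{\mathcal S}e_s$. The increments of $e_s$ are at most $CL$, so $e_s\ge e_{\max}/2$ on at least $\min\{|\mathcal S|,e_{\max}/(2CL)\}$ dates. It follows that $e_{\max}\le C(\bar e+\sqrt{Lq\bar e})$. Since $\operatorname{av}e_s^2\le e_{\max}\bar e$ and $L/q\le\delta^5$,
$$
\big(q^{-1}\operatorname{av}e_s^2\big)^{1/2}\le C\big\{q^{-1/2}\bar e+(L/q)^{1/4}\bar e^{3/4}\big\}\le C\delta(\bar e+\delta). \tag{A.7}
$$

Now expand $\widehat Q(\omega^*)$ on $\mathcal E$. There are four kinds of terms.

- The deterministic term $\operatorname{av}(g_1g_2)$ is at most $C\tau(\bar e+\tau)$ in absolute value, by (A.6).
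- The terms $\operatorname{av}(g_1\zeta_2)$ and $\operatorname{av}(g_2\nu)$ have $L^2$ norm at most $C\tau(\bar e+\tau)$, by (A.4), (A.6) and (A.7). In the second term, the weights on $\zeta_1$ are moving averages of $g_2\mathbf 1_{\mathcal S}$, and averaging does not increase a sum of squares.
- The term $\operatorname{av}(\nu\zeta_2)$ has $L^2$ norm at most $C(qw)^{-1/2}\le C\delta^2$, by (A.4) with $\phi_s=\nu_s$.
- Every term containing $\beta'$ or $\beta_2$ has $L^1$ norm at most $C(q^{-1}+\lambda^2)\le C\delta^2$, by Cauchy–Schwarz.

Let $\hat e=\omega^*-\operatorname{av}(\overline Z_{1,s}+Z_{2,s})/2$. Lemma 1 and (A.6) give $\|(\hat e-\bar e)\mathbf 1_{\mathcal E}\|_2\le C\tau$. By Markov's inequality and (A.3), there is a constant $C_1\ge1$ such that, with probability at least $1-\alpha_0$,
$$
|\hat e-\bar e|\le C_1\tau,\qquad|\widehat Q(\omega^*)|\le C_1\tau(\bar e+\tau).
$$
Completing the square shows that
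$$
\widehat\omega-\omega^*=\sqrt{\big(\hat e^2-\widehat Q(\omega^*)\big)_+}-\hat e .
$$
If $\bar e\le2C_1\tau$, both terms on the right are $O(\tau)$. Otherwise $\hat e\ge\bar e/2$, and the right side is at most $|\widehat Q(\omega^*)|/\hat e\le C\tau$ in absolute value. ∎

*Proof of part (i).* If $q<q_0$, then $\delta_n\ge c$ and the claim is trivial. Otherwise $q\ge\frac12\min\{n/J,L^{-4}\}$, so $\delta\le C\delta_n$.

Call a segment *high* if $V>v_0$ at its date 0. Call it *inaccurate* if it is not high and its error exceeds the bound in Lemma 2. By successive conditioning, any $k$ specified segments are all inaccurate with probability at most $\alpha_0^k$.

The same bound holds for high segments. Let $u_1<\dots<u_k$ be their dates 0 in the original labeling, and put
$$
E_i=\mathbb E\big[V_{u_i}\mathbf 1\{V_{u_1}>v_0,\dots,V_{u_i}>v_0\}\big].
$$
By (3.1), $E_1\le K$ and $E_i\le(K/v_0+K\varrho^q)E_{i-1}\le\alpha_0E_{i-1}$. The probability that all $k$ are high is at most $E_k/v_0\le\alpha_0^k$.

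Consequently, outside an event of probability at most $2\cdot2^J\alpha_0^{J/4}=2e^{-J}$, fewer than $J/4$ segments are of each kind. More than half of the segment estimates are then within $C\tau$ of $\omega^*$, and so is their median. A union bound over the pairs proves (3.4).

*Proof of part (ii).* With probability at least $1-\alpha$, (3.4) holds for all pairs and all powers of two up to $t$. Fix a pair. Let $n_*$ be the largest such power with $\Omega_p(n_*)\le\delta_{n_*}$; it exists because $\Omega_p(1)=0$.

At every power of two $n\le n_*$, the error is at most $2C_0\delta_n$. Hence $\widehat n_p\ge n_*$, and the selected estimate has error at most $6C_0\delta_{n_*}$. If $n<2n_*$, then $\delta_{n_*}\le\sqrt2\,\delta_n$. If $2n_*\le n\le t$, then
$$
\delta_{n_*}\le\sqrt2\,\delta_{2n_*}<\sqrt2\,\Omega_p(2n_*)\le\sqrt2\,\Omega_p(n).
$$
Since $6\sqrt2<9$, the claim follows. ∎

### A.3 Proof of Proposition 3: Minimax Rate

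*Upper bound.* If $\psi=1$, a constant estimate suffices. Otherwise take $J=\lceil\log(2MN)\rceil\le C\ell$ and $n=\min\{t,\lceil\psi/L_D\rceil\}$, with $n=t$ if $L_D=0$. Then $\Omega_p(n)\le\psi$. If $n=t$, then $\delta_n\le C\psi$ directly. If $n<t$, then
$$
\ell/n\le\ell L_D/\psi\le\psi^2,\qquad L\ell/n\le LL_D\ell/\psi\le\psi^5,
$$
so again $\delta_n\le C\psi$. Proposition 2(i) and the margin property prove part (i).

Part (iii) follows from part (ii) with $k=1$, applied to the rule that selects the highest-degree stock in the estimated MST. It remains to prove part (ii).

*Construction of the returns.* A *link of size* $x\in[0,1/4]$ between two returns is a pair of uniform signs with correlation $4x$, one assigned to each return. Links are independent given their sizes. Every return receives four signs, with unused places filled by independent signs, and equals half their sum. Each return then has variance one and absolute value at most two. A link of size $x$ contributes covariance $x$.

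Say that a pair has *strength* $\kappa\ge0$ if its cost is $1/(1+\kappa^2)$. An unlinked pair has strength zero. We use two kinds of linked pair.

A *contemporaneous* pair $(i,i')$ has a link of size $\kappa_s$ between $r_{i,s}$ and $r_{i',s}$ at each date. Its matrix $A$ is zero and its strength is $\kappa_s$.

A *lagged* pair has, for $1\le s\le t$, a link of size $x_s$ between $r_{i,s}$ and $r_{i',s-1}$, and one of size $y_s$ between $r_{i',s}$ and $r_{i,s-1}$. Omitting the date,
$$
A=\begin{pmatrix}0&x\\y&0\end{pmatrix},\qquad\Sigma=\operatorname{diag}(1-x^2,1-y^2).
$$
Since $A^2=xyI$, we obtain $\Psi_{12}/\Psi_{11}=\varphi(x,y)^2$ and $\Psi_{21}/\Psi_{22}=\varphi(y,x)^2$, where
$$
\varphi(x,y)=x\sqrt{\frac{1-y^2}{1-x^2}\,R(xy)},\qquad
R(z)=\frac{\sum_{0\le i<\lfloor H/2\rfloor}z^{2i}}{\sum_{0\le i<\lceil H/2\rceil}z^{2i}} .
$$
The strength is $\varphi(\max\{x,y\},\min\{x,y\})$.

Put $x_0=1/8$ and $\kappa_0=\varphi(x_0,x_0)\in(1/10,1/8]$. At $z=x_0^2$ we have $R\ge1/2$ and $|R'|\le1$, since $H\ge2$. Thus, at $(x_0,x_0)$,
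$$
(\partial_x+\partial_y)\log\varphi=\frac1{x_0}+x_0\frac{R'}{R}>0,\qquad
(\partial_x-\partial_y)\log\varphi=\frac1{x_0}+\frac{2x_0}{1-x_0^2}>0 .
$$
The implicit function theorem gives a smooth function $U(g,h)$ near the origin with $U(0,0)=0$ and $\varphi(x_0+U+h,x_0+U-h)=\kappa_0+g$. Both $\partial_gU$ and $-\partial_hU$ lie in $[c,C]$. For small $g$ and small $f$ of either sign, the link sizes
$$
(x,y)=\big(x_0+U(g,|f|)+f,\ \ x_0+U(g,|f|)-f\big) \tag{A.8}
$$
therefore give strength exactly $\kappa_0+g$.

*The competing trees.* Make each path edge $(i,i+1)$ contemporaneous. Give it strength $\kappa_0$ if it is $(3j,3j+1)$ for some $1\le j\le N_0$, and strength $1/5$ otherwise. The only other linked pairs are the *chords* $(3j-1,3j+1)$, $1\le j\le N_0$. No return needs more than four signs.

Under hypothesis $j$, chord $j$ will have strength $\kappa_0+\Delta$ at date $t$, and all other chords will have strength $\kappa_0-\Delta$. For small $\Delta$, the MST is then the path with $(3j,3j+1)$ replaced by chord $j$. Its margin is at least $c\Delta$. Stock $3j-1$ has degree three, and all other degrees are at most two.

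Let $\mathbb P_j$ be a mixture of models satisfying hypothesis $j$. Suppose that some law $\mathbb P_0$ satisfies
$$
1+\chi^2(\mathbb P_j\|\mathbb P_0)\le N_0^{1/4}\quad\text{for all }j. \tag{A.9}
$$
Let $\mathcal A_j$ be the event that the rule selects stock $3j-1$. Then $\sum_j\mathbb P_0(\mathcal A_j)\le k$, and Cauchy–Schwarz gives
$$
\frac1{N_0}\sum_j\mathbb P_j(\mathcal A_j)\le\big(N_0^{1/4}k/N_0\big)^{1/2}\le\tfrac12 .
$$
Some model in one of the mixtures then has the required failure probability. The returns are functions of the signs, so it suffices to verify (A.9) for the signs.

Define
$$
\psi_1=1\wedge\max\{\sqrt{\ell/t},(L_D\ell)^{1/3}\},\quad
\psi_2=1\wedge\max\{(L\ell/t)^{1/5},(LL_D\ell)^{1/6}\},\quad \psi_3=\lambda .
$$
Let $\psi_*$ be the largest of the three, so that $\psi\le5\psi_*$. Take $\Delta=c_0\psi_*$ for a sufficiently small constant $c_0$. The constants $C$ below do not depend on $c_0$. Define the ramp
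$$
g_s=-\Delta+\big(2\Delta-c_0L_D(t-s)\big)_+ .
$$
It satisfies $g_t=\Delta$ and differs from $-\Delta$ on at most $n_0=\min\{2t,1+2\psi_*/L_D\}$ dates.

In every model we use $G_s=\mathbb EY_s$, $V_s=1$ and the filtration generated by the returns. The eigenvalues of $G_s$ lie in $[3/4,5/4]$, and $\|Y_s\|\le17$. Hence (3.2) holds for $h\le2$. If the link sizes are deterministic, it also holds for $h\ge3$, by independence.

*Case 1: $\psi_*=\psi_1$.* Use contemporaneous chords. Under $\mathbb P_0$, all have strength $\kappa_0-\Delta$. Under $\mathbb P_j$, chord $j$ has strength $\kappa_0+g_s$. For small $c_0$, these models lie in $\mathcal P(L,L_D)$. They are also exact VARs with $A=0$ and bounded innovations.

For two links with correlations $\theta,\theta'$, the product of their likelihood ratios against correlation $\theta_0$ has expectation under $\theta_0$ equal to
$$
1+(\theta-\theta_0)(\theta'-\theta_0)/(1-\theta_0^2). \tag{A.10}
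$$
Therefore $\log(1+\chi^2)\le Cn_0\Delta^2\le Cc_0^2\ell$. Since $\log N_0\ge c\ell$, condition (A.9) holds for small $c_0$.

*Case 2: $\psi_*=\psi_2$.* Here $L>0$ and $\psi_*\ge\lambda\ge L\ge L_D$. Use lagged chords. Under $\mathbb P_0$, all their links have size $x_*=x_0+U(-\Delta,0)$.

Let $w=\lceil\psi_*/L\rceil$. Place independent uniform signs $\epsilon_i$ at the dates $iw$, and let $\pi_s$ be their linear interpolation. Then $\pi_s$ is symmetrically distributed, and
$$
|\pi_s|\le1,\qquad\mathbb E|\pi_s|\ge1/2,\qquad|\pi_s-\pi_{s-1}|\le2/w .
$$
Choose deterministic amplitudes $a_s\ge0$ such that
$$
\mathbb E\,U(g_s,a_s|\pi_s|)=U(-\Delta,0). \tag{A.11}
$$
At $a_s=0$, the left side exceeds the right by an amount in $[0,C\Delta]$. Its derivative in $a_s$ is at most $-c$. Thus there is a unique solution in $[0,C\Delta]$, and it vanishes when $g_s=-\Delta$. Comparing (A.11) at consecutive dates gives $|a_s-a_{s-1}|\le C(c_0L_D+\Delta/w)$.

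Under $\mathbb P_j$, give chord $j$ the link sizes (A.8) with $g=g_s$ and $f=a_s\pi_s$. For each fixed $\epsilon$, the strength is exactly $\kappa_0+g_s$, and the link sizes have increments at most $Cc_0L$. Each component of the mixture therefore lies in $\mathcal P(L,L_D)$.

Put $\mathbf v_s=(x_s-x_*,y_s-x_*)$. By symmetry and (A.11), $\mathbb E\mathbf v_s=0$. Also $\|\mathbf v_s\|\le C\Delta$, and $\mathbf v_s$ vanishes outside a fixed set of at most $n_0$ dates. Let $\mathbf v'$ be an independent copy. By (A.10),
$$
1+\chi^2\le\mathbb E\exp\Big\{\frac{16}{1-16x_*^2}\sum_s\langle\mathbf v_s,\mathbf v_s'\rangle\Big\}.
$$
Split the sum into the blocks $iw\le s<(i+1)w$. The sum over block $i$ has mean zero and absolute value at most $Cb_i\Delta^2$, where $b_i\le w$ and $\sum_ib_i\le n_0$. The even blocks are independent, as are the odd blocks. Cauchy–Schwarz and Hoeffding's lemma give
$$
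\log(1+\chi^2)\le C\Delta^4\sum_ib_i^2\le Cn_0w\Delta^4\le Cc_0^4\,\frac{\psi_*^5}{L}\min\Big\{t,\frac{\psi_*}{L_D}\Big\}\le Cc_0^4\ell .
$$
This proves (A.9) for small $c_0$.

*Case 3: $\psi_*=\lambda$.* Use the random link sizes of Case 2, now with $g_s\equiv\Delta$ and
$$
w=\big\lceil\log(e/L)/\{4\log(1/\varrho)\}\big\rceil .
$$
Apply them to every chord, with independent sign sequences, and call the resulting law $\mathbb P_0$. A model for hypothesis $j$ is obtained by conditioning on the sequence $\epsilon$ of chord $j$ only.

In such a model, chord $j$ has constant strength $\kappa_0+\Delta$, and its moments have increments at most $C\Delta/w\le Cc_0L$. By (A.11), every other chord has constant expected link sizes $(x_*,x_*)$, and hence strength $\kappa_0-\Delta$.

It remains to check (3.2) for $h\ge3$. Given all the sequences $\epsilon$, the matrix $Y_{s+h}$ is independent of $\mathcal F_s$, and its conditional mean is within $C\Delta$ of $G_{s+h}$. For $h>2w+1$, that conditional mean depends only on signs independent of $\mathcal F_s$, so the left side of (3.2) is zero. For $3\le h\le2w+1$,
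$$
\varrho^h\ge\varrho^3\sqrt{L/e},\qquad\Delta=c_0\lambda\le2c_0\sqrt L,
$$
so (3.2) holds for small $c_0$. The models therefore lie in $\mathcal P(L,0)$. Averaging over the conditioned sequence gives $\mathbb P_j=\mathbb P_0$, and (A.9) holds with $\chi^2=0$. ∎

### A.4 Proof of Proposition 4: Rolling Least Squares

The estimator uses only the last $n+1$ dates. It may be defined arbitrarily when a sample moment matrix is singular. Apply Case 1 of Appendix A.3 with $L_D=0$ and $n$ in place of $t$. Those models are independent and identically distributed over time, so they extend to all dates. They give the lower bound $c\min\{1,\sqrt{\ell/n}\}$.

Next put $\tau=c_0\min\{1,Ln\}$. Give one lagged pair the link sizes (A.8) with $g=0$ and
$$
f_s=\tau\{2(s-t)+n-1\}/n\qquad(t-n<s\le t).
$$
Keep $f_s=f_{t-n+1}$ at earlier dates, and leave all other pairs unlinked. For small $c_0$, this model lies in $\mathcal P(L,0)$, and the linked pair has constant strength $\kappa_0$.

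For $n\ge2$, the window average of $f_s$ is zero and that of $|f_s|$ is at least $\tau/3$. Both link sizes therefore average to the same number, which is at most $x_0-c\tau$. The cost computed from the window average $\overline G$ of $G_s$ thus differs from the true cost by at least $c\tau$.

The $Y_s$ are bounded and 2-dependent. With probability at least $1/2$, their window average is within $Cn^{-1/2}$ of $\overline G$. If $\tau\ge C_2n^{-1/2}$ for a large constant $C_2$, then $n$ is large, and local Lipschitz continuity of the cost gives an error of at least $c\tau$. Otherwise the first lower bound is already at least $c\tau$. Taking the larger of the two bounds proves the first claim. The final inequality follows from $(L\ell)^{1/3}=(\sqrt{\ell/n})^{2/3}(Ln)^{1/3}$. ∎

### A.5 Proof of Proposition 5: Mean Symmetrization

The claim is trivial if $q<q_0$. Otherwise, by Lemma 1, the segment estimate equals on $\mathcal E$ a convex combination of the values $(\omega_{1,u}+\omega_{2,u})/2$ in the segment, plus an error of $L^2$ norm at most
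$$
C(q^{-1/2}+\lambda^2)\le C(\sqrt{J/n}+\lambda^2).
$$
The convex combination is within $\overline\Omega_p(n)$ of the value at the formation date. Markov's inequality and (A.3) give the analogue of Lemma 2, and the median argument in Appendix A.2 completes the proof. ∎
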